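# On the Number of Random Projections of One Sample That Look Independent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $L$ independent, uniformly random $d$-dimensional projections of one sample of size $n$ from a distribution $P$ on $\mathbb R^q$, where $d$ is fixed and $q\to\infty$. Suppose that most projections of $P$ are approximately standard Gaussian. For fixed $L$ and large $n$, the $L$ projected empirical processes are known to be approximately independent. We determine how far this can be extended in total variation. If $n/\sqrt q\to\infty$ and $Ld/q\to\lambda$, then for every such $P$ the distance of their joint law from all i.i.d. laws is asymptotically at least the distance between $\mathcal N(0,1)$ and $\mathcal N(0,1+\lambda)$. The condition on $n$ cannot be weakened. The bound is attained by the uniform distribution on the sphere if $\limsup\min(n,Ld)/q<1$, and in this range we also find the exact limit for standard Gaussian data. For these two distributions, $o(q)$ projections are asymptotically independent in total variation, however large the sample is.

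## 1 Introduction

In exploratory projection pursuit one inspects many low-dimensional views of the same data set. When judging what these views show, it is convenient to treat them as if each came from a fresh sample. The present paper asks for how many views this is justified.

Let $\widehat P$ be the empirical distribution of independent random vectors $X_1,\dots,X_n$ with distribution $P=P^{(q)}$ on $\mathbb R^q$. Fix $d\ge1$, and call a matrix $\gamma\in\mathbb R^{q\times d}$ with orthonormal columns a *frame*. Write $\gamma^\top P$ for the image of $P$ under $x\mapsto\gamma^\top x$, and $\mathcal N_{d,v}:=\mathcal N(0,vI_d)$. With uniformly distributed frames $\Gamma,\Gamma_1,\Gamma_2,\dots$, independent of each other and of the data, put
$$B_\ell:=\sqrt n\,\bigl(\Gamma_\ell^\top\widehat P-\Gamma_\ell^\top P\bigr),\qquad \mathbf B:=(B_1,\dots,B_L).$$
We work under the following condition:

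**(B)** $\quad\|X_1\|^2/q\to_p1$ and $X_1^\top X_2/q\to_p0$ as $q\to\infty$.

By Diaconis and Freedman (1984), it implies that $\Gamma^\top P$ converges weakly in probability to $\mathcal N_{d,1}$. Dümbgen and Zerial (2011) proved the converse. Their Theorem 3.2 shows moreover that under (B), for fixed $L$ and $\min(q,n)\to\infty$, the processes $B_1,\dots,B_L$ converge jointly in distribution to independent $\mathcal N_{d,1}$-bridges. Here the processes are indexed by a suitable class of functions, for instance any finite class of bounded continuous functions.

We let $L$ grow and measure dependence in total variation. Section 2 contains a lower bound for all sequences satisfying (B), with no assumption on moments or smoothness: if $n/\sqrt q\to\infty$, asymptotic independence requires $L=o(q)$. Section 3 shows that $L=o(q)$ suffices for spherical uniform and standard Gaussian data, and that the former attain the lower bound whenever $\limsup\min(n,Ld)/q<1$.

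The closest earlier result with growing $L$ appears to be that of Li and Woodruff (2021). For Gaussian data, Gaussian directions and $d=1$, they bound the total variation distance between the $n\times L$ matrix of projected points and an i.i.d. Gaussian matrix by a constant times $\sqrt{nL/q}$. This covers $nL=o(q)$. Empirical processes do not reveal which points correspond to each other in different views, and we shall see that this removes the factor $n$ altogether.

Testing independence of *two* samples with lost correspondence and a known joint law is the broken sample problem; see Bai and Hsing (2005), Elimelech and Huleihel (2023) and Jiao, Wu and Xu (2025). In our setting the number of samples grows and their correlations are random and unobserved. Exact total variation limits in other problems were obtained by Diaconis and Freedman (1987) and Rácz and Richey (2019). Ben Arous, Gayrard and Kuptsov (2008) ask a similar question about the extreme energies of randomly sampled spin configurations.

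All proofs are given in Section 4. The lower bound rests on a convolution property of the conditional variance of $B_\ell$, given the data. The exact limits are obtained by showing that the dependence between views is asymptotically carried by two quadratic statistics per view.

## 2 A Lower Bound for All Distributions

Throughout, $n=n(q)$, $L=L(q)$, and limits refer to $q\to\infty$. We regard $B_\ell$ as a random finite signed measure on $\mathbb R^d$, with the $\sigma$-field generated by evaluation at Borel sets. As in Theorem 3.2 of Dümbgen and Zerial (2011), the frames themselves are not part of $\mathbf B$. With $d_{\rm TV}(Q,Q'):=\sup_A|Q(A)-Q'(A)|$, define
$$\Delta:=\inf_Q d_{\rm TV}\bigl(\mathcal L(\mathbf B),Q^{\otimes L}\bigr),\qquad \Delta_o:=d_{\rm TV}\bigl(\mathcal L(\mathbf B),\mathcal L(B_1)^{\otimes L}\bigr),$$
where $Q$ runs through all laws of random finite signed measures. Then $\Delta\le\Delta_o$, and both are nondecreasing in $L$.

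The limits will be expressed through
$$\tau_k(\lambda):=d_{\rm TV}(\mathcal N_{k,1},\mathcal N_{k,1+\lambda}),\qquad \tau_k(\infty):=1 .$$
For $0<\lambda<\infty$, with the standard Gaussian distribution function $\Phi$ and $c_\lambda^2:=(1+1/\lambda)\log(1+\lambda)$,
$$\tau_1(\lambda)=2\Phi(c_\lambda)-2\Phi\bigl(c_\lambda/\sqrt{1+\lambda}\bigr),\qquad \tau_2(\lambda)=\lambda(1+\lambda)^{-1-1/\lambda}.$$

**Theorem 2.1.** *Suppose that (B) holds, $n/\sqrt q\to\infty$ and $Ld/q\to\lambda\in[0,\infty]$. Then*
$$\liminf_{q\to\infty}\Delta\ \ge\ \tau_1(\lambda).$$

**Example 2.2 (The condition on $n$).** Let $P$ be uniform on $\sqrt q\,e_1,\dots,\sqrt q\,e_q$, where $e_1,\dots,e_q$ is the standard basis. Then (B) holds. Given the data, the $B_\ell$ are i.i.d. Their conditional law is the same for all samples without ties, because coordinate permutations preserve $P$ and $\mathcal L(\Gamma)$. Hence, for $n\le q$ and *every* $L$,
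$$\Delta\ \le\ 1-\prod_{i=1}^{n-1}(1-i/q).$$
This tends to zero if $n=o(\sqrt q)$, and it stays away from one if $n=O(\sqrt q)$. Thus Theorem 2.1 fails for large $\lambda$ whenever $n/\sqrt q\not\to\infty$.

**Remark 2.3 (Anticonservative inference).** For fixed $L$, Dümbgen and Zerial (2011, Remark 3.5) note that assuming independence is conservative for procedures that reject when some view is exceptional. Procedures that pool many views behave differently.

Let $Z\sim\mathcal N_{1,1}$ and $t>0$. Let $h(z)$ be the positive multiple of $\max(-t,\min(z,t))$ with $\mathbb Eh(Z)^2=1$, and put $\alpha:=\mathbb E\,Zh(Z)$. Note that $\alpha\to1$ as $t\to\infty$. Applying $h$ to vectors coordinatewise, define
$$b_\ell:=\int h\,dB_\ell\in\mathbb R^d,\qquad S_h:=(2dL)^{-1/2}\sum_{\ell=1}^L\|b_\ell\|^2 .$$
Assume the conditions of Theorem 2.1 with $0<\lambda<\infty$. For independent views, $S_h-\mathbb ES_h$ would be asymptotically standard Gaussian. We shall prove that, for every $c>0$,
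$$\limsup_{q\to\infty}\ \sup_{x\in\mathbb R}\ \mathbb P(|S_h-x|\le c)\ \le\ \mathbb P\bigl(\sqrt{1+\alpha^4\lambda}\,|Z|\le c\bigr).\tag{1}$$
So the two-sided test based on $S_h$ and calibrated under independence exceeds its nominal level, for every $P$ satisfying (B).

## 3 Spherical and Gaussian Data

We consider two sequences which satisfy (B):

**(S1)** $P$ is uniform on the centered sphere of radius $\sqrt q$.

**(S2)** $P=\mathcal N_{q,1}$.

**Theorem 3.1.** *Suppose that (S$k$) holds with $k=1$ or $k=2$, and let $n\ge2$.*

*(a) If $Ld/q\to\lambda\in[0,\infty]$ and $\limsup\min(n,Ld)/q<1$, then $\Delta_o\to\tau_k(\lambda)$.*

*(b) If $\min(n,Ld)>q>d$, then $\Delta_o=1$.*

For $\lambda<1$, part (a) allows any sequence of sample sizes $n\ge2$. In particular, $\Delta_o\to0$ uniformly in $n\ge2$ if $L=o(q)$. Since $\Delta\le\Delta_o$, the two theorems combine as follows.

**Corollary 3.2.** *Suppose that $n/\sqrt q\to\infty$, $Ld/q\to\lambda$ and $\limsup\min(n,Ld)/q<1$. Among all sequences $(P^{(q)})$ satisfying (B), the smallest value of $\liminf\Delta$, and also of $\liminf\Delta_o$, is $\tau_1(\lambda)$. It is attained under (S1).* $\square$

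**Remark 3.3 (A jump at $Ld=q$).** If $\limsup n/q<1$, the limit of $\Delta_o$ increases continuously from $0$ to $1$ as a function of $\lambda$. If $n>q$, it follows the same curve for $\lambda<1$ and then jumps to $1$. The jump starts from $\tau_1(1)\approx0.166$ under (S1) and from $\tau_2(1)=1/4$ under (S2).

We make no claim when $\min(n,Ld)/q$ tends to $1$ from below. We also leave open whether some other distribution attains the bound of Theorem 2.1 when both $n$ and $Ld$ exceed $q$.

## 4 Proofs

### 4.1 A lemma on exchangeable densities

The following lemma derives a total variation limit from information about one coordinate at a time. It uses the classical connection between symmetric statistics and Hermite polynomials; cf. Dynkin and Mandelbaum (1983).

For each $q$, let $\mu$ be a probability measure, and let $\phi=(\phi_1,\phi_2)^\top$ be such that $\phi_0:=1$, $\phi_1$, $\phi_2$ are orthonormal in $L^2(\mu)$. Assume that each moment of $\|\phi\|$ is bounded in $q$. Let $\pi_\ell$ and $\pi_\ell^o$ be the orthogonal projections of $L^2(\mu^{\otimes L})$ which act on the $\ell$-th variable by projecting onto $\operatorname{span}(1,\phi_1,\phi_2)$ and $\operatorname{span}(1)$, respectively.

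**Lemma 4.1.** *Let $L\to\infty$, and let $M$ be a permutation symmetric probability density with respect to $\mu^{\otimes L}$. Suppose that:*

**(D1)** *$\|\sqrt M-\pi_L\sqrt M\|_2^2=o(1/L)$ and $\|\sqrt M-\pi_L^o\sqrt M\|_2^2=O(1/L)$.*

**(D2)** *Under $M$, the law of $S:=L^{-1/2}\sum_\ell\phi(y_\ell)$ converges to a nondegenerate Gaussian law $Q$.*

*Then $\frac12\int|M-1|\,d\mu^{\otimes L}\to d_{\rm TV}(Q,\mathcal N_{2,1})$.*

**Proof.** Put $g:=\sqrt M$ and $\tilde g:=\pi_1\cdots\pi_Lg$. The projections commute, so by symmetry
$$\|g-\tilde g\|_2^2\le\sum_\ell\|g-\pi_\ell g\|_2^2\to0.$$

For a multi-index $m=(m_1,m_2)$ with $|m|\le L$, consider the products $\prod_\ell\phi_{j_\ell}(y_\ell)$ with $m_1$ indices equal to $1$, $m_2$ indices equal to $2$, and all others $0$. They are orthonormal, and there are $N_m=L!/((L-|m|)!\,m!)$ of them. Let $e_m$ be their sum divided by $\sqrt{N_m}$. By symmetry, $\tilde g=\sum_mc_me_m$, and
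$$\sum_m|m|\,c_m^2=\sum_\ell\|\tilde g-\pi_\ell^o\tilde g\|_2^2\le L\,\|g-\pi_L^og\|_2^2=O(1).\tag{2}$$

Let $H_m$ be the orthonormal Hermite polynomials on $\mathbb R^2$. Under $\mu^{\otimes L}$, the law and all moments of $S$ converge to those of $\mathcal N_{2,1}$, whence $\|H_m(S)\|_2\to1$. Since $e_m$ is orthogonal to all polynomials in $S$ of degree less than $|m|$,
$$\langle e_m,H_m(S)\rangle=\langle e_m,S^m\rangle/\sqrt{m!}=\bigl(N_m\,m!\,L^{-|m|}\bigr)^{1/2}\to1 .$$
Thus $\|e_m-H_m(S)\|_2\to0$ for fixed $m$.

Pass to a subsequence along which every $c_m$ converges. By (2), for any $\delta\in(0,1)$ there is a fixed polynomial $p$ with $\limsup\|g-p(S)\|_2\le\delta$. Consequently $\limsup\|M-p(S)^2\|_1\le3\delta$. Integrating against bounded continuous functions of $S$ and using (D2) gives
$$\int\bigl|dQ/d\mathcal N_{2,1}-p^2\bigr|\,d\mathcal N_{2,1}\le3\delta .$$
Finally, $\|p(S)^2-1\|_1\to\int|p^2-1|\,d\mathcal N_{2,1}$. Letting $\delta\downarrow0$ proves the assertion. $\square$

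### 4.2 Proofs for Section 2

We first show that the squared norm of a standardized sum has Gaussian fluctuations of order at least $q^{-1/2}$, or else much larger fluctuations, if a fixed part of its variance lies in $q$ dimensions. We use Lindeberg's replacement method for multilinear forms, as in Mossel, O'Donnell and Oleszkiewicz (2010). We also use the inequality of Carbery and Wright (2001): a polynomial $F$ of degree at most two in Gaussian variables with variance one satisfies $\sup_x\mathbb P(|F-x|\le\delta)\le C\sqrt\delta$ for a universal constant $C$. This inequality passes to $L^2$-limits.

**Lemma 4.2.** *For each $q$, let $\xi_1,\dots,\xi_n$ be i.i.d. centered random elements of a separable Hilbert space, bounded in norm by a fixed constant. Let $c_1\ge c_2\ge\cdots$ be the eigenvalues of their covariance operator $\Sigma$. Suppose that*
$$\liminf\sum_{k\le q}c_k\ge\theta>0,\qquad n/\sqrt q\to\infty,\qquad a_q/\sqrt q\to a\in(0,\infty).$$
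*Put $V:=\|n^{-1/2}\sum_i\xi_i\|^2$, and let $Z\sim\mathcal N_{1,1}$ be independent of $V$. Then for $c>0$,*
$$\limsup_{q\to\infty}\ \sup_x\ \mathbb P(|Z+a_qV-x|\le c)\le\mathbb P\bigl(\sqrt{1+2a^2\theta^2}\,|Z|\le c\bigr).$$

**Proof.** Let $\eta_i:=\|\xi_i\|^2-\operatorname{tr}\Sigma$ and
$$w^2:=\operatorname{Var}(\eta_1)/n+2\sum_kc_k^2.$$
By the Cauchy–Schwarz inequality, $\liminf qw^2\ge2\theta^2$, so $nw\to\infty$. We have
$$\frac{V-\operatorname{tr}\Sigma}{w}=\frac1{nw}\Bigl(\sum_i\eta_i+\sum_{i\ne j}\langle\xi_i,\xi_j\rangle\Bigr).\tag{3}$$

Replace the pairs $(\eta_i,\xi_i)$ one at a time by independent centered Gaussian pairs $(\eta_i^*,\xi_i^*)$ with the same covariance. The part of (3) which involves the $i$-th pair is
$$\delta_i=(\eta_i+2\langle\xi_i,s_i\rangle)/(nw),$$
where $s_i$ is the sum of the other $n-1$ vectors, replaced or not. Given the other pairs, the first two moments of $\delta_i$ are unchanged by the replacement.

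The following bounds hold for both versions of the $i$-th pair. First, $\mathbb E\delta_i^2\le2/n$ and $\mathbb E\eta_i^4=O(\operatorname{Var}\eta_1)=O(nw^2)$. Second, with an independent copy $\xi'$ of the original $\xi_1$,
$$\mathbb E\langle\xi_i,s_i\rangle^4\le3n^2\,\mathbb E\langle\xi_i,\Sigma\xi_i\rangle^2+n\,\mathbb E\langle\xi_i,\xi'\rangle^4=O(n^2w^3+nw^2).$$
For the original vector this uses boundedness, $c_1\le w$, and $\mathbb E\langle\xi_i,\Sigma\xi_i\rangle=\mathbb E\langle\xi_i,\xi'\rangle^2\le w^2$. For the Gaussian vector it uses
$$\mathbb E\langle\xi_i^*,\Sigma\xi_i^*\rangle^2\le3\Bigl(\sum_kc_k^2\Bigr)^2\le3w^3\operatorname{tr}\Sigma,\qquad \mathbb E\langle\xi_i^*,\xi'\rangle^4=3\,\mathbb E\langle\xi',\Sigma\xi'\rangle^2 .$$
Hence $n\,\mathbb E\delta_i^4=O((nw)^{-1}+(nw)^{-2})\to0$, and by Cauchy–Schwarz $\sum_i\mathbb E|\delta_i|^3\to0$. By Taylor's formula, the full replacement changes the characteristic function of (3) by $o(1)$ at each point.

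The variable $n^{-1}\sum_i\|\xi_i^*\|^2-\operatorname{tr}\Sigma$ is centered with variance at most $w^2/n$. Therefore (3) has the same subsequential limit laws as $V^*/w$, where
$$V^*:=\frac1n\sum_i\eta_i^*+\Bigl\|n^{-1/2}\sum_i\xi_i^*\Bigr\|^2-\operatorname{tr}\Sigma\ =_{\mathcal L}\ \sum_{k\ge0}\bigl(c_k(Z_k^2-1)+c_k'Z_k\bigr).$$
Here the $Z_k$ are independent standard Gaussian, $c_0:=0$, the $c_k'$ are real numbers, and $\operatorname{Var}V^*=w^2$. We may assume that the limit law exists and that $\sqrt q\,w$ converges in $(0,\infty]$.

If $\sqrt q\,w\to\infty$, the limit law of (3) has no atoms by the Carbery–Wright inequality. The supremum in the assertion then tends to zero.

Otherwise, $a_q(V-\operatorname{tr}\Sigma)$ and $a_qV^*$ have the same limit law. With $k_o:=\lfloor\sqrt q\rfloor$,
$$\sum_{k\le k_o}c_k\le\sqrt{k_o}\,w\to0,\qquad a_qc_{k_o+1}\le a_qw/\sqrt{k_o}\to0 .$$
Consider the part of $a_qV^*$ with indices $k>k_o$. Its variance is bounded, and it is at least
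$$2a_q^2q^{-1}\Bigl(\sum_{k_o<k\le q}c_k\Bigr)^2\ge2a^2\theta^2-o(1).$$
Its cumulant of order $j\ge3$ is $O((a_qc_{k_o+1})^{j-2})\to0$. The remaining part of $a_qV^*$ is tight and independent of it. Along a further subsequence, the limit law of $Z+a_q(V-\operatorname{tr}\Sigma)$ therefore has a convolution factor $\mathcal N_{1,v}$ with $v\ge1+2a^2\theta^2$. Such a law is continuous and gives mass at most $\mathcal N_{1,v}([-c,c])$ to each interval of length $2c$. $\square$

**Proof of Theorem 2.1.** By monotonicity in $L$, it suffices to treat $0<\lambda<\infty$. Let $h,\alpha,b_\ell,S_h$ be as in Remark 2.3.

*Step 1: conditioning on the data.* By the theorem of Dümbgen and Zerial quoted in the introduction, $\mathcal L(b_1,b_2)\to\mathcal N_{2d,1}$ weakly. Each moment of $\|b_1\|$ is bounded, because given $\Gamma_1$, the vector $b_1$ is a standardized sum of bounded, centered i.i.d. vectors. Let $m_j$ be the $j$-th moment of $\chi_d^2$. Hoeffding's trick, used as in their paper, gives
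$$\mathbb E\bigl(\mathbb E(\|b_1\|^{2j}\mid\widehat P)-m_j\bigr)^2=\mathbb E\bigl(\|b_1\|^{2j}-m_j\bigr)\bigl(\|b_2\|^{2j}-m_j\bigr)\to0 .\tag{4}$$
Put $V:=\mathbb E(\|b_1\|^2\mid\widehat P)$. Given $\widehat P$, the $b_\ell$ are i.i.d. By (4) and the Berry–Esseen theorem, the Kolmogorov distance between the laws of $S_h$ and $Z+\sqrt{L/(2d)}\,V$ tends to zero, where $Z$ is independent of the data.

*Step 2: proof of (1).* In the Hilbert space $L^2(\mathcal L(\Gamma);\mathbb R^d)$, define
$$\bar h(\gamma):=\int h\,d(\gamma^\top P),\qquad \xi_x(\gamma):=h(\gamma^\top x)-\bar h(\gamma),\qquad l_x(\gamma):=\gamma^\top x .$$
The elements $\xi_{X_i}$ are i.i.d., centered and bounded, and $V=\|n^{-1/2}\sum_i\xi_{X_i}\|^2$. The functions $l_x$ form a $q$-dimensional subspace, and $\|l_x\|^2=d\|x\|^2/q$.

Condition (B) implies $\|\bar h\|\to0$. If $\|x\|^2/q\to1$, then $\Gamma^\top x$ is asymptotically standard Gaussian with bounded second moments. Hence $\langle\xi_x,l_x\rangle/\|l_x\|\to\alpha\sqrt d$. By (B), the projection of $\xi_{X_1}$ onto this subspace thus has expected squared norm at least $d\alpha^2-o(1)$. The sum of the $q$ largest covariance eigenvalues is at least as large. Lemma 4.2 with $\theta=d\alpha^2$ and $a^2=\lambda/(2d^2)$ now yields (1).

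*Step 3: comparison with an arbitrary i.i.d. law.* Suppose that $d_{\rm TV}(\mathcal L(\mathbf B),Q^{\otimes L})\to\delta<1$ along a subsequence, where $Q$ may depend on $q$. Put $\psi_\ell:=\min(\|b_\ell\|^2,L^{1/8})$, and let $\hat v$ be the sample variance of $\psi_1,\dots,\psi_L$.

Under the true law, $\psi_\ell=\|b_\ell\|^2$ for all $\ell$ with probability tending to one, and $\hat v\to_p2d$ by (4). Under $Q^{\otimes L}$, Chebyshev's inequality gives $\hat v-\operatorname{Var}_Q\psi_1\to_p0$. Since $\delta<1$, it follows that $\operatorname{Var}_Q\psi_1\to2d$.

By Lindeberg's theorem, $(2dL)^{-1/2}\sum_\ell(\psi_\ell-\mathbb E_Q\psi_1)$ is then asymptotically standard Gaussian under $Q^{\otimes L}$. Comparing this with (1), we obtain
$$\delta\ge\mathbb P(|Z|\le c)-\mathbb P\bigl(\sqrt{1+\alpha^4\lambda}\,|Z|\le c\bigr).$$
Take $c=c_\lambda$ and let $\alpha\uparrow1$. $\square$

### 4.3 Proofs for Section 3

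Assume (S1) or (S2). Then $\nu:=\gamma^\top P$ does not depend on the frame $\gamma$. Let $\mathbf X\in\mathbb R^{n\times q}$ have rows $X_i^\top$. Let $Y_\ell$ be $\mathbf X\Gamma_\ell$ with its rows permuted uniformly at random, independently for each $\ell$. It has law $\mu:=\nu^{\otimes n}$. The process $B_\ell$ is a function of $Y_\ell$, and $Y_\ell$ can be generated from $B_\ell$ by independent randomization. Hence
$$\Delta_o=d_{\rm TV}\bigl(\mathcal L(Y_1,\dots,Y_L),\mu^{\otimes L}\bigr).$$

**Proof of Theorem 3.1 (b).** The rows of the blocks $Y_\ell$ can be reordered so that $[Y_1,\dots,Y_L]=\mathbf X[\Gamma_1,\dots,\Gamma_L]$, which has rank at most $q$. Under the absolutely continuous law $\mu^{\otimes L}$, each of the finitely many reorderings has rank $\min(n,Ld)>q$ almost surely. $\square$

Part (a) needs some preparation. From now on $q$ is sufficiently large, all bounds are uniform in $n\ge2$, and *negligible* means $O(q^{-j})$ for every $j$. For matrices, $\|\cdot\|$ is the operator norm.

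**Two quadratic statistics.** For $y=(y_1,\dots,y_n)\in(\mathbb R^d)^n$ put
$$\phi_1(y):=\Bigl(d\tbinom n2\Bigr)^{-1/2}\sum_{i<j}y_i^\top y_j,\qquad \phi_2(y):=(nv)^{-1/2}\sum_i(\|y_i\|^2-d),$$
where $v:=\operatorname{Var}_\nu\|y_1\|^2\to2d$. The functions $1,\phi_1,\phi_2$ are orthonormal in $L^2(\mu)$. From $\mathbb E\,\Gamma\Gamma^\top=(d/q)I_q$ we get
$$\bar u:=\mathbb E(\phi(Y_1)\mid\mathbf X)=\sqrt{d/q}\;(A_1,A_2)^\top,\tag{5}$$
where
$$A_1:=\Bigl(q\tbinom n2\Bigr)^{-1/2}\sum_{i<j}X_i^\top X_j,\qquad A_2:=(2qn)^{-1/2}\sum_i(\|X_i\|^2-q).$$

Each moment of $\phi(Y_1)$ and of $A:=(A_1,A_2)^\top$ is bounded, and
$$\mathcal L(A)\to\begin{cases}\mathcal N_{1,1}\otimes\delta_0&\text{under (S1)},\\ \mathcal N_{2,1}&\text{under (S2)}.\end{cases}\tag{6}$$
Indeed, under (S2) these statistics are quadratic polynomials of Gaussian variables with variance one, so their moments are bounded. Moreover, $A$ is a standardized sum of $q$ i.i.d. vectors of this type, one for each column of $\mathbf X$, which gives (6).

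Under (S1), $A_2=0$, and $\phi_2$ is a standardized i.i.d. sum whose terms have bounded moments. Write $X_i=\sqrt q\,G_i/\|G_i\|$ with standard Gaussian $G_i$. Then $\mathbb E(G_i\mid X_i)=\kappa X_i$ with $\kappa\to1$. Thus $A_1$ and $\phi_1(\mathbf X\gamma)$ are $\kappa^{-2}$ times the conditional expectations of their Gaussian counterparts, which bounds their moments. The mean squared difference between $A_1$ and its counterpart is $2-2\kappa^2\to0$.

**Conditional expectations between two views.** Let $\mathcal E_k\subset L^2(\nu)$ consist of the polynomials of degree at most $k$ which are orthogonal to all polynomials of degree less than $k$. Then $L^2(\nu)=\bigoplus_k\mathcal E_k$ and $\dim\mathcal E_k=\binom{k+d-1}{d-1}$. For frames $\gamma,\gamma'$ define a contraction of $L^2(\nu)$ by
$$R_{\gamma,\gamma'}f(y):=\mathbb E\bigl(f(\gamma'^\top X_1)\mid\gamma^\top X_1=y\bigr).$$
Let $\zeta$ consist of the first $d$ coordinates of a uniform unit vector in $\mathbb R^{q-d}$, independent of everything else. For $s\in[0,1]$ put
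$$\sigma(s):=\bigl(s^2+(1-s^2)\|\zeta\|^2\bigr)^{1/2}.$$
We have $1-\sigma(s)\ge(1-s)(1-\|\zeta\|^2)/2$, and $\|\zeta\|^2$ has law $\operatorname{Beta}(d/2,q/2-d)$. Therefore
$$\mathbb E(1-\sigma(s))^{-2d}=O\bigl((1-s)^{-2d}\bigr),\qquad \mathbb E\,\sigma(\|\Gamma_1^\top\Gamma_2\|)^6=O(q^{-3}).\tag{7}$$

**Lemma 4.3.** *Each $R_{\gamma,\gamma'}$ maps $\mathcal E_k$ into itself. There is a norm on the complexification of $\mathcal E_k$, not depending on $\gamma,\gamma'$, for which $R_{\gamma,\gamma'}$ has operator norm at most $\mathbb E\,\sigma(\|\gamma^\top\gamma'\|)^k$.*

**Proof.** Put $C:=\gamma'^\top\gamma$, $s:=\|C\|$ and $D:=(I_d-CC^\top)^{1/2}$. Under (S1),
$$R_{\gamma,\gamma'}f(y)=\mathbb Ef\bigl(Cy+\sqrt{q-y^\top y}\;D\zeta\bigr).\tag{8}$$
Under (S2), the second summand is replaced by $D$ times a standard Gaussian vector. Since $\zeta$ is symmetric, odd powers of the square root drop out. So in both cases $R_{\gamma,\gamma'}$ maps polynomials to polynomials without increasing the degree. The same holds for its adjoint $R_{\gamma',\gamma}$, whence $\mathcal E_k$ is invariant.

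For a complex vector $z$ of any dimension, let
$$N(z)^2:=\|z\|^2+|z^\top z|=2\,\bigl\|[\operatorname{Re}z,\operatorname{Im}z]\bigr\|^2 .$$
Up to scaling, this is the minimal norm of Hahn and Pflug (1988). The second expression shows that $N(Hz)\le\|H\|N(z)$ for real matrices $H$. A polynomial $f\in\mathcal E_k$ is determined by its homogeneous part $f_k$ of degree $k$. We give it the norm $\sup\{|f_k(z)|:z\in\mathbb C^d,\ N(z)\le1\}$.

Under (S2), $(R_{\gamma,\gamma'}f)_k(z)=f_k(Cz)$, and the bound follows from $s\le\sigma(s)$. Under (S1), formula (8) gives
$$(R_{\gamma,\gamma'}f)_k(z)=\mathbb Ef_k\bigl([C,D\zeta]\,\tilde z\bigr),\qquad \tilde z:=\bigl(z^\top,\ \mathrm i\sqrt{z^\top z}\,\bigr)^\top,$$
with either choice of the root. Since $\tilde z^\top\tilde z=0$, we have $N(\tilde z)=N(z)$. The claim now follows from
$$\|[C,D\zeta]\|^2\le\bigl\|CC^\top+\|\zeta\|^2D^2\bigr\|=\sigma(s)^2.\qquad\square$$

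Let $\mathcal F_k$ be the space of functions in $\bigoplus_{k_1+\dots+k_n=k}\mathcal E_{k_1}\otimes\dots\otimes\mathcal E_{k_n}$ which are symmetric in $y_1,\dots,y_n$. These spaces form an orthogonal decomposition of the symmetric functions in $L^2(\mu)$. The next lemma is the reason why our bounds do not depend on $n$. It adapts the product formula in the second moment calculation of Bai and Hsing (2005).

**Lemma 4.4.** *Let $R$ be a bounded operator on $L^2(\nu)$ with $R1=1$ which leaves each $\mathcal E_k$ invariant. Suppose that its spectral radius on $\mathcal E_k$ is at most $\mathbb E\sigma^k$, where $\sigma\in[0,1)$ is a random variable with $\mathbb E(1-\sigma)^{-2d}\le K$. Then*
$$\sum_{k\ge3}\bigl|\operatorname{tr}(R^{\otimes n}|\mathcal F_k)\bigr|\le K'(\mathbb E\sigma^6)^{1/2},$$
*where $K'$ depends only on $d$ and $K$.*

**Proof.** List the eigenvalues $\rho_a$ of $R$ on $\mathcal E_1,\mathcal E_2,\dots$ with multiplicity, and say that the index $a$ has degree $k$ if it belongs to $\mathcal E_k$. Triangularize $R$ on each $\mathcal E_k$. This shows that $\operatorname{tr}(R^{\otimes n}|\mathcal F_k)$ is the sum of $\prod_a\rho_a$ over all multisets of at most $n$ indices with total degree $k$.

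Let $\beta_j$ be the sum of $|\rho_a|$ over all indices of degree at least $j$. We have $\dim\mathcal E_{j+k}\le\dim\mathcal E_j\dim\mathcal E_k$ and $\sum_k\sigma^k\dim\mathcal E_k=(1-\sigma)^{-d}$. Thus, for $j=1,2,3$,
$$\beta_j\le\dim\mathcal E_j\cdot\mathbb E\bigl(\sigma^j(1-\sigma)^{-d}\bigr)\le\dim\mathcal E_j\cdot\sqrt K\,(\mathbb E\sigma^6)^{j/6}.$$
By Jensen's inequality, $|\rho_a|\le\mathbb E\sigma\le1-K^{-1/(2d)}$. Hence the sum of $\prod_a|\rho_a|$ over all finite multisets is
$$\prod_a(1-|\rho_a|)^{-1}\le\exp\bigl(\beta_1K^{1/(2d)}\bigr).$$
A multiset of total degree at least three contains three indices, or two indices of which one has degree at least two, or an index of degree at least three. So the sum in the lemma is at most $(\beta_1^3+\beta_1\beta_2+\beta_3)\exp(\beta_1K^{1/(2d)})$. $\square$

To apply Lemma 4.4 we must keep $\|\gamma^\top\gamma'\|$ away from one. Fix $\epsilon>0$, and let $\Pi$ be an orthogonal projection of $\mathbb R^q$ with rank $m\le(1-2\epsilon)q$. Call a frame $\gamma$ *good* if $\|\Pi\gamma\|^2\le1-\epsilon$. Let $U$ be Haar distributed on the group of orthogonal maps which fix the range of $\Pi$ pointwise.

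**Lemma 4.5.** *The probability that $\Gamma$ is not good is negligible. Uniformly over good $\gamma,\gamma'$, the variable $s:=\|\gamma^\top U\gamma'\|$ satisfies $\mathbb E(1-s)^{-2d}=O(1)$, and $\mathbb P(s>1-\epsilon/2)$ is negligible.*

**Proof.** For a unit vector $x\in\mathbb R^d$, the variable $\|\Pi\Gamma x\|^2$ has law $\operatorname{Beta}(m/2,(q-m)/2)$. It deviates from $m/q$ by a fixed amount with negligible probability. Polarization gives the first claim.

Write $(I-\Pi)\gamma=\beta\,(I_d-\gamma^\top\Pi\gamma)^{1/2}$ with a frame $\beta$ in the kernel of $\Pi$, and similarly for $\gamma'$. Then $\Omega:=\beta^\top U\beta'$ is distributed as a $d\times d$ corner of a Haar orthogonal matrix of order $q-m\ge2\epsilon q$. For unit vectors $x,x'$, put $a:=\|\Pi\gamma x\|$ and $a':=\|\Pi\gamma'x'\|$. Then
$$|x^\top\gamma^\top U\gamma'x'|\le aa'+\|\Omega\|\sqrt{(1-a^2)(1-a'^2)}\le aa'+\|\Omega\|(1-aa').$$
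Since $aa'\le1-\epsilon$, we obtain $1-s\ge\epsilon(1-\|\Omega\|)$.

The event $\|\Omega\|>1/2$ has negligible probability. Furthermore, $1-\|\Omega\|^2\ge\det(I_d-\Omega^\top\Omega)$. This determinant has Wilks' distribution: it is a product of independent $\operatorname{Beta}((q-m-d-i+1)/2,d/2)$ variables, $1\le i\le d$. Its negative moment of order $2d$ is therefore bounded. $\square$

**Adding one view.** The main estimate concerns the law of a new view, given the previous ones. We use one of the following conditions, with a fixed $\epsilon>0$:

**(E1)** $Ld\le(1-2\epsilon)q$.

**(E2)** $n\le(1-2\epsilon)q$.

**Lemma 4.6.** *Let $L\ge2$, and assume (E1) or (E2). Given $Y_1,\dots,Y_{L-1}$, the variable $Y_L$ has a density $p$ with respect to $\mu$. There is an $\mathbb R^2$-valued function $u$ of $Y_1,\dots,Y_{L-1}$ such that*
$$\mathbb E\|u\|^4=O(q^{-2}),\qquad \mathbb E\int\bigl(\sqrt p-1-u^\top\phi/2\bigr)^2d\mu=O(q^{-3/2}).$$

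**Proof.** *Step 1: conditioning on more information.* Until Step 5, fix $\Gamma_1,\dots,\Gamma_{L-1}$ and the first $L-1$ permutations. All bounds will be uniform in them. Write $\Gamma:=\Gamma_L$ and $Y:=Y_L$, and let $\Gamma'$ be an independent copy of $\Gamma$.

- Under (E1), let $\Pi$ project onto the span of the columns of $\Gamma_1,\dots,\Gamma_{L-1}$, and put $W:=(\Pi X_i,\|X_i\|)_{i\le n}$.
- Under (E2), let $\Pi$ project onto the span of $X_1,\dots,X_n$, and put $W:=\mathbf X$.

In both cases $Y_1,\dots,Y_{L-1}$ are functions of $W$. Moreover, $\mathcal L(Y\mid W)$ has a Lebesgue density, and hence a density with respect to $\mu$. Under (E1) this holds because, given $W$, the vectors $(I-\Pi)X_i$ are independent and uniform on spheres in the kernel of $\Pi$. Under (E2), $\mathbf X\Gamma$ is an invertible linear image of an $n\times d$ corner of a Haar orthogonal matrix, and $n+d\le q$.

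Let $G$ and $G'$ be the events that $\Gamma$ and $\Gamma'$ are good. Split the conditional density of $Y$ as $p_0+p_1$, with the contributions of $G$ and of its complement. Then $\int p_1\,d\mu=1-\mathbb P(G)$ is negligible. The function $p_0$ is the kernel of the operator
$$T:L^2(\mu)\to L^2(\mathcal L(W)),\qquad Tf:=\mathbb E(1_Gf(Y)\mid W).$$
Because of the random permutation, $T$ vanishes on the orthogonal complement of the symmetric functions.

*Step 2: degrees up to two.* Multiplying $\Gamma$ from the right by an orthogonal $d\times d$ matrix preserves its law and the event $G$. So $Tf$ is unchanged if $f$ is averaged over simultaneous orthogonal transformations of $y_1,\dots,y_n$. On $\mathcal F_{\le2}:=\mathcal F_0\oplus\mathcal F_1\oplus\mathcal F_2$, this averaging is the orthogonal projection onto $\operatorname{span}(1,\phi_1,\phi_2)$.

Put $u:=(T\phi_1,T\phi_2)^\top$. The $L^4$-distance between $u$ and $\mathbb E(\bar u\mid W)$ is negligible, so (5) gives $\mathbb E\|u\|^4=O(q^{-2})$. We claim that the Hilbert–Schmidt norms in higher degrees satisfy
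$$\sum_{k\ge3}\bigl\|T|\mathcal F_k\bigr\|_{\rm HS}^2=O(q^{-3/2}).\tag{9}$$
Once this is shown, $T$ is a Hilbert–Schmidt operator, and expanding its kernel yields
$$p_0=1+u^\top\phi+r,\qquad \mathbb E\int r^2\,d\mu=O(q^{-3/2}).\tag{10}$$

*Step 3: proof of (9) under (E1).* For $f\in L^2(\nu)$ let
$$T_\gamma f:=\mathbb E\bigl(f(\gamma^\top X_1)\mid\Pi X_1,\|X_1\|\bigr)=\mathbb E_Uf\bigl((U\gamma)^\top X_1\bigr).$$
Then $T_\gamma^*T_{\gamma'}=\mathbb E_UR_{\gamma,U\gamma'}$. On symmetric functions, $T=\mathbb E_\Gamma(1_GT_\Gamma^{\otimes n})$. Consequently,
$$\bigl\|T|\mathcal F_k\bigr\|_{\rm HS}^2=\mathbb E\Bigl(1_{G\cap G'}\operatorname{tr}\bigl((\mathbb E_UR_{\Gamma,U\Gamma'})^{\otimes n}|\mathcal F_k\bigr)\Bigr).$$
Fix good $\gamma,\gamma'$. By Lemma 4.3, Lemma 4.5 and (7), we may apply Lemma 4.4 to $\mathbb E_UR_{\gamma,U\gamma'}$, with $\sigma=\sigma(\|\gamma^\top U\gamma'\|)$ and $K=O(1)$. Now average over the frames and use Jensen's inequality. Since $\Gamma^\top U\Gamma'$ is distributed as $\Gamma^\top\Gamma'$, the second part of (7) gives (9).

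*Step 4: proof of (9) under (E2).* Here nearly parallel frames must be removed from the second moment calculation. To justify this, we first smooth with a nonnegative kernel.

For $0<t<1$ let $J:=R_{\gamma,\gamma'}$, where $\gamma^\top\gamma'=tI_d$. By (8) and its Gaussian version, $J$ is a self-adjoint Markov operator with a transition density, and $Jf\to f$ for every polynomial $f$ as $t\uparrow1$. Its eigenvalues are absolutely summable by Lemma 4.3 and (7), so $J$ is Hilbert–Schmidt. Let $J_n$ be $J^{\otimes n}$ composed with symmetrization, and let $j_n\ge0$ be its kernel with respect to $\mu$. Then
$$\|TJ_n\|_{\rm HS}^2=\mathbb E(1_{G\cap G'}\Lambda),\qquad \Lambda:=\int j_n(\mathbf X\Gamma,y)\,j_n(\mathbf X\Gamma',y)\,\mu(dy)\ge0 .$$

Replacing $\Gamma'$ by $U\Gamma'$ preserves the law of $(\mathbf X,\Gamma,\Gamma')$. It changes neither $G'$ nor $\Lambda$, because $\mathbf XU=\mathbf X$. Let $H$ be the event $\|\Gamma^\top\Gamma'\|\le1-\epsilon/2$. By Lemma 4.5, for a negligible $\delta$ not depending on $t$,
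$$(1-\delta)\,\mathbb E(1_{G\cap G'}\Lambda)\le\mathbb E(1_{G\cap G'\cap H}\Lambda)\le\mathbb E(1_H\Lambda).$$

The event $H$ does not involve $\mathbf X$. Given $\Gamma,\Gamma'$, the expectation of $\Lambda$ is the Hilbert–Schmidt inner product of the maps $f\mapsto(J_nf)(\mathbf X\Gamma)$ and $f\mapsto(J_nf)(\mathbf X\Gamma')$. Thus
$$\mathbb E(1_H\Lambda)=\mathbb E\Bigl(1_H\sum_{k\ge0}\operatorname{tr}\bigl((JR_{\Gamma,\Gamma'}J)^{\otimes n}|\mathcal F_k\bigr)\Bigr).$$
In the norms of Lemma 4.3, $J$ is a contraction. On $H$, Lemma 4.4 therefore applies to $JR_{\Gamma,\Gamma'}J$ with $\sigma=\sigma(\|\Gamma^\top\Gamma'\|)$ and $K=O(1)$. By (7), the terms with $k\ge3$ contribute $O(q^{-3/2})$, uniformly in $t$.

Let $t\uparrow1$, and apply Fatou's lemma to $\|TJ_n\|_{\rm HS}^2$ in an orthonormal basis of polynomials. The dimension of $\mathcal F_{\le2}$ is bounded in terms of $d$, the operator $R_{\Gamma,\Gamma'}$ is an $L^2$-contraction, and $1-\mathbb P(H)$ is negligible. We obtain
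$$\|T\|_{\rm HS}^2\le\mathbb E\operatorname{tr}\bigl(R_{\Gamma,\Gamma'}^{\otimes n}|\mathcal F_{\le2}\bigr)+O(q^{-3/2}).$$
The expected trace is the sum of $\mathbb E\bigl(\mathbb E(f(Y)\mid\mathbf X)^2\bigr)$ over an orthonormal basis of $\mathcal F_{\le2}$. By the averaging argument of Step 2, it equals $1+\mathbb E\|\bar u\|^2$. This differs negligibly from
$$\bigl\|T|\mathcal F_{\le2}\bigr\|_{\rm HS}^2=\mathbb P(G)^2+\mathbb E\|u\|^2.$$
Subtraction gives (9).

*Step 5: conclusion.* Replace $p_0,p_1,u,r$ by their conditional expectations given $Y_1,\dots,Y_{L-1}$. Then $p=p_0+p_1$, and by Jensen's inequality (10) and the bounds for $u$ and $p_1$ remain valid.

For $x\ge-1$ we have $|\sqrt{1+x}-1-x/2|\le\min(x^2,|x|)/2$. For real $x,x'$ we have $\min((x+x')^2,|x+x'|)\le2x^2+2|x'|$. Hence
$$\bigl|\sqrt p-1-u^\top\phi/2\bigr|\le\sqrt{p_1}+(u^\top\phi)^2+2|r| .$$
Squaring and integrating completes the proof. $\square$

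**Proof of Theorem 3.1 (a).** It suffices to treat $0<\lambda<\infty$. The cases $\lambda=0$ and $\lambda=\infty$ then follow from monotonicity in $L$, noting that $\lambda=\infty$ forces $\limsup n/q<1$. Passing to subsequences, we may assume (E1) or (E2).

By Lemma 4.6 and induction, $(Y_1,\dots,Y_L)$ has a density $M$ with respect to $\mu^{\otimes L}$. It is symmetric by exchangeability. If $M'$ is the density of the first $L-1$ views, Lemma 4.6 says that
$$\bigl\|\sqrt M-\sqrt{M'}\,\bigl(1+u^\top\phi(y_L)/2\bigr)\bigr\|_2^2=O(q^{-3/2}),\qquad \|\sqrt M-\sqrt{M'}\|_2^2=O(q^{-1}).$$
Since $L$ is of order $q$, this is (D1).

To verify (D2), apply Lemma 4.6 to just two views. It shows that $d_{\rm TV}(\mathcal L(Y_1,Y_2),\mu\otimes\mu)\to0$. Since $\phi$ has bounded moments, the argument of (4) gives
$$\mathbb E\bigl(\phi(Y_1)\phi(Y_1)^\top\mid\mathbf X\bigr)\to_pI_2.$$
Given $\mathbf X$, the vectors $\phi(Y_\ell)$ are i.i.d. with mean $\bar u=o_p(1)$ and third absolute moments $O_p(1)$. By Lyapunov's theorem and (5), the conditional law of
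$$L^{-1/2}\sum_{\ell=1}^L\phi(Y_\ell)-\sqrt{Ld/q}\;A$$
converges weakly in probability to $\mathcal N_{2,1}$. Together with (6), this proves (D2), with $Q=\mathcal N_{1,1+\lambda}\otimes\mathcal N_{1,1}$ under (S1) and $Q=\mathcal N_{2,1+\lambda}$ under (S2). Lemma 4.1 gives the limits $\tau_1(\lambda)$ and $\tau_2(\lambda)$, respectively. $\square$
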